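\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Multi-User Blind Symmetric Private Information Retrieval from Coded Servers: A Short Achievability Proof via Subfields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu, Yan and Tang studied blind symmetric private information retrieval by $M$ users from $X$-secure $(N,K+X)$ MDS coded storage, with $B$ Byzantine servers, $U$ unresponsive servers and collusion thresholds $T_1,\ldots,T_M$. Put $r=K+X+T_1+\cdots+T_M-1$ and suppose that $P=N-U-2B-r$ is positive. Their theorem gives retrieval rate $P/(N-U)$ and secrecy rate $r/P$ over $\F_q$ for $q\geq N+\max\{K,P\}$. We give a short proof by a different scheme. A file is one element of an extension field, all secrets are placed at a single generator of that field, and each server compresses its answer by replacing the generator with its own evaluation point. The array of interpolation points, the retrieval rounds and the intermediate polynomials of the original proof are not needed. With the same file length, the scheme works for every prime power $q\geq N+1$, and also for $q=N$ if $KP>1$. Privacy against a user is measured given that user's own index. As in the original proof, it assumes that Byzantine responses disclose nothing additional. Correctness holds for arbitrary Byzantine responses.
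\end{abstract}

\begin{IEEEkeywords}
Private information retrieval, blind privacy, server privacy, secure distributed storage, secret sharing, subfields.
\end{IEEEkeywords}

\section{Introduction}
When data is kept on remote servers, a request can be as sensitive as the data itself. Private Information Retrieval (PIR), due to Chor \emph{et al.} \cite{Chor}, lets a user fetch a file without telling the servers which one. For long files the main cost is the download, and efficiency is measured by the \emph{retrieval rate}, the file length divided by the download length. Sun and Jafar \cite{SJ} determined the best rate for replicated, non-colluding servers.

Later work added coded storage with collusion \cite{FGHK}, secure storage \cite{JSJ,JJ}, Byzantine and unresponsive servers \cite{TGKFH,JJ}, and, for coded storage, the symmetric requirement that the user learn only the desired file \cite{WS}. Lu, Jia and Jafar \cite{LJJ} introduced the blind version, where each of $M$ users holds one coordinate of the file's address and hides it from the other users too. These last two requirements are met with randomness held by the servers. Its amount per file symbol is the \emph{secrecy rate}.

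The closest work is that of Zhu, Yan and Tang \cite{ZYT}, who imposed all these requirements together under the name U-B-MDS-MB-XTSPIR. Theirs is the only proof we know of for the general setting. It places the symbols of a file at an array of interpolation points subject to four distinctness conditions. Each symbol has its own query polynomials, and intermediate polynomials combine the results over $K$ rounds.

This paper proves the main theorem of \cite{ZYT} without splitting files into symbols. We regard a file as one element of a field $\F_q(\gamma)$ and encode it as the value of a polynomial at $\gamma$. Stored values lie in one subfield and answers in another. Storage, queries, noise and answers are then four instances of the same secret sharing scheme, and the analysis rests on two lemmas of a few lines each. The sharing scheme is that of Shamir \cite{Shamir} as extended by Chen \emph{et al.} \cite{CCHC}. Subfield answers come from Reed--Solomon (RS) repair \cite{GW} and were used for related tasks in \cite{FIKW,KDKW}. Our contribution is to use two subfields with one common point, together with an elementary rule for passing to a subfield.

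As a result, whenever $N>K+X+T_1+\cdots+T_M+2B+U-1$, we obtain both rates of \cite{ZYT} with the same file length and any prime power $q\geq N+1$. Privacy against the users is understood as in the proof in \cite{ZYT}: it is conditioned on the user's own index, and Byzantine responses are assumed to disclose nothing additional. Remarks \ref{rem:index} and \ref{rem:byz} make both points precise.

Section \ref{sec:model} states the problem. Section \ref{sec:scheme} gives the scheme and the theorem, with the privacy checks in the Appendix. Section \ref{sec:related} compares the proof with earlier ones, and Section \ref{sec:conclusion} concludes.

We use the following notation.
\begin{itemize}
\item $[n]=\{1,\ldots,n\}$, and $A_\Gamma=(A_n)_{n\in\Gamma}$ for an index set $\Gamma$.
\item $\delta_{i,j}$ is $1$ if $i=j$ and $0$ otherwise.
\item Entropy and mutual information are taken to base $q$.
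\end{itemize}

\section{System Model}\label{sec:model}
We recall the model of \cite{ZYT}. Let $\cF=[F_1]\times\cdots\times[F_M]$ and $F=|\cF|$. The database $\cW=(W^f)_{f\in\cF}$ consists of independent files, each uniform on $\F_q^L$. Here $L=\lambda K$, and the designer chooses the integer $\lambda$. Server $n\in[N]$ stores $\cY_n$, subject to two conditions.
\begin{itemize}
\item \textbf{$X$-Security:} For every set $\Gamma$ of $X$ servers,
\begin{equation}\label{eq:security}
I(\cY_\Gamma;\cW)=0.
\end{equation}
\item \textbf{MDS Property:} For every set $\Gamma$ of $K+X$ servers and every $n\in[N]$,
\begin{equation}\label{eq:mds}
H(\cW\mid\cY_\Gamma)=0,\qquad H(\cY_n)=FL/K.
\end{equation}
\end{itemize}

User $m$ has an index $\theta_m\in[F_m]$ and private randomness $\cZ_m$. All users want $W^\theta$, where $\theta=(\theta_1,\ldots,\theta_M)$. Server $n$ also holds randomness $\widetilde{\cZ}_n$, which the users do not see. The variables $\cY_{[N]}$, $\widetilde{\cZ}_{[N]}$, $\theta_1,\ldots,\theta_M$, $\cZ_1,\ldots,\cZ_M$ are mutually independent. Retrieval has three phases.
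\begin{enumerate}
\item \emph{Query Phase:} User $m$ sends server $n$ a function $\cQ_n^m$ of $(\theta_m,\cZ_m)$.
\item \emph{Answer Phase:} The prescribed answer $\bar A_n$ is a function of $\cQ_n^1,\ldots,\cQ_n^M$, $\cY_n$ and $\widetilde{\cZ}_n$. There are unknown disjoint sets $\cB,\cU\subseteq[N]$ with $|\cB|\leq B$ and $|\cU|\leq U$. Servers in $\cU$ are silent. A server in $\cB$ sends an arbitrary string $A_n$ of the prescribed length. The others send $A_n=\bar A_n$.
\item \emph{Decoding Phase:} Each user computes the desired file from its queries and the answers.
\end{enumerate}

Write $V_m=(\theta_m,\cZ_m,W^\theta)$ for what user $m$ is entitled to know, and $\Sigma_m=(\cW,\theta_{[M]\setminus\{m\}})$ for what must otherwise stay hidden from it. The following must hold for all $m$, $\cB$ and $\cU$.
\begin{itemize}
\item \textbf{Correctness:}
\begin{equation}\label{eq:correct}
H(W^\theta\mid A_{[N]\setminus\cU},\cQ_{[N]}^m)=0.
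\end{equation}
\item \textbf{User Privacy:} For every set $\Gamma$ of $T_m$ servers,
\begin{equation}\label{eq:user}
I(\cQ_\Gamma^m;\theta_m)=0.
\end{equation}
\item \textbf{Blind Privacy and Server Privacy:}
\begin{equation}\label{eq:blind}
I(A_{[N]\setminus\cU};\Sigma_m\mid V_m)=0.
\end{equation}
\end{itemize}

As in the proof of \cite[Theorem 1]{ZYT}, the download $D$ is the number of $\F_q$-symbols in $N-U$ answers. The retrieval rate and the secrecy rate are
\[
R=L/D,\qquad \rho=H(\widetilde{\cZ}_{[N]})/L.
\]

\begin{Remark}\label{rem:index}
The formula printed in \cite[Eq.~(6)]{ZYT} has $\theta_m,\cZ_m$ beside the answers, whereas \eqref{eq:blind} conditions on them, as does \cite[Eq.~(9)]{LJJ}. By the chain rule, the printed quantity is the left side of \eqref{eq:blind} plus $I(\theta_m;\Sigma_m\mid W^\theta)$. This extra term involves no query or answer. It vanishes when $\theta_m$ is a fixed parameter. For random $\theta_m$ it can be positive: with $M=1$, $F=2$ and a uniform index it equals $(1-q^{-L})\log_q2$. No scheme can then satisfy the printed formula. Thus \eqref{eq:blind} is equivalent to that formula whenever the latter can hold. It is also the quantity treated in the appendix of \cite{ZYT} from step (b) onward.
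\end{Remark}

\begin{Remark}\label{rem:byz}
Condition \eqref{eq:blind} needs a convention on Byzantine servers, since for $X=0$ such a server could simply send a stored symbol. The convention of \cite{ZYT}, used at step (d) of its proof of blind and server privacy, is
\begin{equation}\label{eq:byz}
I(A_\cB;\Sigma_m\mid \bar A_{[N]},V_m)=0.
\end{equation}
We make the same assumption and use it only for \eqref{eq:blind}. It is empty if $B=0$. Remark \ref{rem:auto} shows that in our scheme it also holds automatically if $B\leq\min\{X,T_1,\ldots,T_M\}$ and the Byzantine servers act on their own pooled data.
\end{Remark}

\section{U-B-MDS-MB-XTSPIR Scheme Based on Subfield Encoding}\label{sec:scheme}
We first prove the two lemmas on which the scheme rests.

Let $\E=\F_{q^L}$ and choose $\gamma$ with $\E=\F_q(\gamma)$, for instance a generator of the multiplicative group. Let $\alpha_1,\ldots,\alpha_N$ be distinct elements of $\F_q\setminus\{\gamma\}$. For each divisor $k$ of $L$, the field $\E$ has a subfield $\E_k\supseteq\F_q$ of order $q^{L/k}$ \cite[Ch.~2]{LN}. In particular $\E_1=\E$. Since $\E=\E_k(\gamma)$ has degree $k$ over $\E_k$,
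\begin{equation}\label{eq:basis}
1,\gamma,\ldots,\gamma^{k-1}\ \text{is a basis of $\E$ over $\E_k$.}
\end{equation}
For $w\in\E$ and $0\leq t\leq N$, define
\[
\cS_{k,t}(w)=\{p\in\E_k[x]:\ \deg p<k+t,\ p(\gamma)=w\}.
\]
We think of $p(\alpha_n)$ as server $n$'s share of $w$. It is $k$ times shorter than $w$. The first lemma, a standard fact about this kind of sharing \cite{Shamir,CCHC}, says that $t$ shares reveal nothing.

\begin{Lemma}[Sharing]\label{lem:share}
For every $w\in\E$ and every set $\Gamma$ of $t$ servers, the map $p\mapsto(p(\alpha_n))_{n\in\Gamma}$ is a bijection from $\cS_{k,t}(w)$ to $\E_k^t$. In particular, these $t$ values are jointly uniform if $p$ is uniform on $\cS_{k,t}(w)$.
\end{Lemma}
\begin{IEEEproof}
Consider the $\E_k$-linear map $p\mapsto(p(\gamma),(p(\alpha_n))_{n\in\Gamma})$ from the polynomials of degree less than $k+t$ over $\E_k$ to $\E\times\E_k^t$. An element of its kernel has the form $u(x)\prod_{n\in\Gamma}(x-\alpha_n)$ with $u\in\E_k[x]$, $\deg u<k$ and $u(\gamma)=0$. By \eqref{eq:basis}, $u=0$. Both spaces have dimension $k+t$, so the map is bijective. Now restrict it to $p(\gamma)=w$.
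\end{IEEEproof}

The second lemma lets each server shorten its share on its own, by replacing $\gamma$ with $\alpha_n$. Using \eqref{eq:basis}, define $\pi_{k,n}:\E\to\E_k$ by
\[
\pi_{k,n}\Big(\sum_{i=0}^{k-1}c_i\gamma^i\Big)=\sum_{i=0}^{k-1}c_i\alpha_n^i,\qquad c_i\in\E_k.
\]

\begin{Lemma}[Substitution]\label{lem:sub}
For every $g\in\cS_{1,t}(w)$ there is $h\in\cS_{k,t}(w)$ such that $h(\alpha_n)=\pi_{k,n}(g(\alpha_n))$ for all $n\in[N]$.
\end{Lemma}
\begin{IEEEproof}
Expand the coefficients of $g$ in the basis \eqref{eq:basis}. This gives $g(x)=\sum_{i=0}^{k-1}g_i(x)\gamma^i$ with $g_i\in\E_k[x]$ and $\deg g_i\leq t$. Put
\[
h(x)=\sum_{i=0}^{k-1}g_i(x)\,x^i\in\E_k[x].
\]
Then $\deg h<k+t$ and $h(\gamma)=g(\gamma)=w$. Every $g_i(\alpha_n)$ lies in $\E_k$, so $\pi_{k,n}(g(\alpha_n))=\sum_i g_i(\alpha_n)\alpha_n^i=h(\alpha_n)$.
\end{IEEEproof}

\subsection{Public Parameters}
Put $T=T_1+\cdots+T_M$ and
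\begin{equation}\label{eq:params}
r=K+X+T-1,\qquad P=N-U-2B-r,
\end{equation}
and assume $P\geq1$. Let the file length $L$ be any common multiple of $K$ and $P$. The length used in \cite{ZYT} is $L=KP$.

The public parameters are $\gamma,\alpha_1,\ldots,\alpha_N$ as above. They exist if $q\geq N+1$. If $L>1$, then $\gamma\notin\F_q$ and $q\geq N$ is enough. We identify $\F_q^L$ with $\E$ through a fixed basis, so that each file is one element of $\E$. Every random choice below uses fresh independent randomness.

\subsection{Secure Storage Codes}\label{sec:storage}
For each $f\in\cF$, choose $\varphi_f$ uniformly from $\cS_{K,X}(W^f)$. Server $n$ stores
\[
\cY_n=(\varphi_f(\alpha_n))_{f\in\cF}.
\]

Any $K+X$ servers can interpolate $\varphi_f$ and find $W^f=\varphi_f(\gamma)$. The files are independent and uniform, and the sets $\cS_{K,X}(w)$ all have the same size by Lemma \ref{lem:share}. Hence the $\varphi_f$ are independent and uniform among all polynomials of degree less than $K+X$ over $\E_K$. So $\cY_n$ is uniform on $\E_K^F$ and has entropy $FL/K$. This proves \eqref{eq:mds}.

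The storage code is defined over $\F_q$. Indeed, the $\alpha_n$ lie in $\F_q$, so in an $\F_q$-basis of $\E_K$ the vector $(\varphi_f(\alpha_n))_{n\in[N]}$ consists of $\lambda=L/K$ words of the $(N,K+X)$ RS code over $\F_q$.

\subsection{Example for Illustration}
Take the parameters of the example in \cite{ZYT}: $N=13$, $M=K=X=T_1=T_2=2$ and $B=U=1$. Then $r=7$ and $P=3$, and we take $L=6$. The theorem of \cite{ZYT} asks for $q\geq16$. We use $q=13$.

Let $\gamma^6=2$. As $2$ is neither a square nor a cube modulo $13$, the elements $\gamma^3$ and $\gamma^2$ have degrees $2$ and $3$ over $\F_{13}$. Hence $\gamma$ has degree $6$, with $\E_2=\F_{13}(\gamma^2)$ and $\E_3=\F_{13}(\gamma^3)$.

\subsubsection*{Encoding}
A file $w_0+w_1\gamma$, with $w_0,w_1\in\E_2$, is stored by evaluating
\[
w_0+w_1x+(x^2-\gamma^2)(z_0+z_1x),
\]
where $z_0,z_1$ are uniform on $\E_2$. For each $j\in[F_m]$, user $m$ sends the evaluations of
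\[
\delta_{j,\theta_m}+(x-\gamma)(z_0'+z_1'x),
\]
where $z_0',z_1'$ are uniform on $\E$.

\subsubsection*{Retrieval}
Server $n$ multiplies its share of file $(f_1,f_2)$ by entry $f_1$ of the first query and entry $f_2$ of the second, and sums over the files. It writes the result as $c_0+c_1\gamma+c_2\gamma^2$ with $c_i\in\E_3$, and returns
\[
c_0+c_1\alpha_n+c_2\alpha_n^2+(\alpha_n^3-\gamma^3)u(\alpha_n).
\]
The last term is its stored randomness, where $u\in\E_3[x]$ is uniform of degree less than $7$.

By Lemma \ref{lem:sub}, the answers are values of a polynomial of degree less than $10$ whose value at $\gamma$ is the desired file. Twelve answers with at most one error determine this polynomial. Each answer is two symbols of $\F_{13}$, so $R=6/24=1/4$ and $\rho=14/6=7/3$.

\subsection{General Construction}
For each $j\in[F_m]$, user $m$ chooses $z_{m,j}$ uniformly from $\cS_{1,T_m}(0)$. These polynomials form $\cZ_m$. The user puts $Q_{m,j}=\delta_{j,\theta_m}+z_{m,j}$ and sends
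\[
\cQ_n^m=(Q_{m,j}(\alpha_n))_{j\in[F_m]}.
\]
The randomness of server $n$ is $\widetilde{\cZ}_n=\psi(\alpha_n)$, where $\psi$ is uniform on $\cS_{P,r}(0)$. Define
\[
g(x)=\sum_{f\in\cF}\varphi_f(x)\prod_{m\in[M]}Q_{m,f_m}(x).
\]
Server $n$ computes $g(\alpha_n)$ from its storage and its queries. Its prescribed answer is
\begin{equation}\label{eq:answer}
\bar A_n=\pi_{P,n}(g(\alpha_n))+\psi(\alpha_n)\in\E_P.
\end{equation}

We now show how to decode. We have $\deg g\leq K+X-1+T=r$. Also $g(\gamma)=W^\theta$, because $\varphi_f(\gamma)=W^f$ and $Q_{m,j}(\gamma)=\delta_{j,\theta_m}$. So $g\in\cS_{1,r}(W^\theta)$. Let $h\in\cS_{P,r}(W^\theta)$ be the polynomial that Lemma \ref{lem:sub} builds from $g$. Then
\begin{equation}\label{eq:key}
\bar A_n=a(\alpha_n),\quad\text{where } a=h+\psi\in\cS_{P,r}(W^\theta).
\end{equation}

A user takes $N-U$ answers and finds a polynomial over $\E_P$ of degree less than $P+r$ that matches all but at most $B$ of them. The polynomial $a$ qualifies. Any candidate agrees with $a$ in at least $N-U-2B=P+r$ points and therefore equals $a$. The user outputs $a(\gamma)=W^\theta$. This proves \eqref{eq:correct}.

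\begin{Theorem}\label{thm:main}
Suppose $N>K+X+T+2B+U-1$, where $T=T_1+\cdots+T_M$. Let $L$ be a common multiple of $K$ and the number $P$ in \eqref{eq:params}. Let $q$ be a prime power with $q\geq N$ if $L>1$, and $q\geq N+1$ if $L=1$. For any number of files, the scheme satisfies \eqref{eq:security}--\eqref{eq:user} for arbitrary Byzantine responses, and satisfies \eqref{eq:blind} under the convention \eqref{eq:byz}. Its rates are
\begin{align*}
R&=1-\frac{K+X+T+2B-1}{N-U},\\
\rho&=\frac{K+X+T-1}{N-(K+X+T+2B+U-1)}.
\end{align*}
\end{Theorem}
\begin{IEEEproof}
Conditions \eqref{eq:mds} and \eqref{eq:correct} were shown above, and \eqref{eq:security}, \eqref{eq:user} and \eqref{eq:blind} are checked in the Appendix. An element of $\E_P$ consists of $L/P$ symbols of $\F_q$. Hence $D=(N-U)L/P$ and $R=P/(N-U)$. By Lemma \ref{lem:share}, any $r$ of the values $\psi(\alpha_n)$ are uniform on $\E_P^r$ and determine $\psi$. Hence $H(\widetilde{\cZ}_{[N]})=rL/P$ and $\rho=r/P$. Substituting \eqref{eq:params} gives the stated formulas.
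\end{IEEEproof}

\begin{Remark}
Since $N+\max\{K,P\}\geq N+1$, Theorem \ref{thm:main} covers every choice of parameters and every field allowed in \cite[Theorem 1]{ZYT}. The extension field does not enlarge any message. For $L=KP$, the files, storage, queries, server randomness and answers have exactly as many $\F_q$-symbols as in \cite{ZYT}. Table \ref{tab:compare} compares the two schemes.
\end{Remark}

\begin{table*}[t]
\renewcommand{\arraystretch}{1.2}
\centering
\caption{Comparison with the scheme of \cite{ZYT}}\label{tab:compare}
\begin{tabular}{|l|c|c|}
\hline
 & Zhu, Yan and Tang \cite{ZYT} & This paper\\ \hline
Retrieval rate, secrecy rate & $P/(N-U)$, \ $r/P$ & $P/(N-U)$, \ $r/P$\\ \hline
File length $L$ & $KP$ & any common multiple of $K$ and $P$\\ \hline
Field size & $q\geq N+\max\{K,P\}$ & $q\geq N$ \ ($q\geq N+1$ if $L=1$)\\ \hline
Points other than $\alpha_1,\ldots,\alpha_N$ & a constrained $P\times(K+X)$ array & one generator $\gamma$ of $\F_{q^L}$\\ \hline
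Storage polynomials per file & $P$ & $1$\\ \hline
Query polynomials per user and index value & $KP$ & $1$\\ \hline
Answer compression & $KP$ intermediate polynomials & replace $\gamma$ by $\alpha_n$\\ \hline
Answer polynomials (rounds) & $K$ & $1$\\ \hline
\end{tabular}
\end{table*}

\subsection{Complexity Analysis}
\subsubsection*{Query Complexity}
User $m$ evaluates $F_m$ polynomials of degree at most $T_m$ at $N$ points of $\F_q$. By Horner's rule this takes $O(F_mLN(T_m+1))$ operations in $\F_q$.

\subsubsection*{Server Computation Complexity}
A server performs $O(MF)$ operations in $\E$ and applies one fixed $\F_q$-linear map. With schoolbook multiplication this is $O(MFL^2)$ operations in $\F_q$, against $O(MFL)$ in \cite{ZYT}. The simpler construction therefore costs more computation at the servers.

\subsubsection*{Decoding Complexity}
In an $\F_q$-basis of $\E_P$, finding $a$ amounts to $L/P$ independent RS decodings over $\F_q$. For $L=KP$ there are $K$ of them, as in \cite{ZYT}. One evaluation at $\gamma$ follows.

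\section{Related Work and Comparison}\label{sec:related}
\subsection{Lagrange Encoding}
Like \cite{LJJ,ZYT}, we multiply polynomial shares of the files by shares of the users' indicator vectors, and mask the result with a random sharing of zero. This pattern goes back to secure multiparty computation \cite{BGW}. The difficulty specific to the present problem is that a stored share must be $K$ times shorter than a file, while an answer must be $P$ times shorter. Section IV of \cite{ZYT} shows by example that a direct combination of the schemes in \cite{JJ} and \cite{LJJ} misses the target rate.

The solution of \cite{ZYT} can be described in our terms, and doing so shows what has been removed. Replace $\E$ by the ring of $P\times K$ arrays over $\F_q$ with entrywise multiplication, and replace $\gamma$ by an array $(\beta_{i,s})$. The arrays that are constant along rows play the part of $\E_K$, and those constant along columns play the part of $\E_P$. The two instances of \eqref{eq:basis} then require distinct entries in every row and every column. Invertibility of $\gamma-\alpha_n$ requires all entries to avoid the server points. The map $\pi_{P,n}$ becomes the weighting by intermediate polynomials.

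Such an array has to be constructed, and it uses up at least $\max\{K,P\}$ elements of $\F_q$. Its existence is quoted in \cite[Lemma 4]{ZYT} from another paper. In a field there is nothing to construct: any generator satisfies \eqref{eq:basis} for all subfields at once, and every nonzero element is invertible. In addition, our Lemma \ref{lem:share} takes the place of both the secret sharing lemma and the Cauchy matrix lemma of \cite{ZYT}. Unlike \cite{ZYT}, we encode the $\lambda$ stripes of a file jointly, which the model permits.

\subsection{Extension Fields}
Secrets in an extension field with shares in a base field are due to Chen \emph{et al.} \cite{CCHC}. Guruswami and Wootters \cite{GW} recover an RS symbol from traces of the other symbols, and Fosli \emph{et al.} \cite{FIKW} use related ideas to reduce the download of homomorphic secret sharing.

Closest in technique is the PIR scheme of Kruglik \emph{et al.} \cite{KDKW}. It treats one user and replicated storage with colluding and Byzantine servers, and already works with $q\geq N$ by placing the secret points in an extension field. Its analysis uses traces, dual codes and trace-dual bases. Our map $\pi_{k,n}$ is itself a rescaled trace. If $\mu$ is the minimal polynomial of $\gamma$ over $\E_k$, interpolation at the conjugates of $\gamma$ gives
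\[
\pi_{k,n}(c)=\mu(\alpha_n)\,\mathrm{Tr}_{\E/\E_k}\Big(\frac{c}{\mu'(\gamma)(\alpha_n-\gamma)}\Big).
\]
So Lemma \ref{lem:sub} is an elementary form of trace repair, in which the answers are visibly an RS codeword. The second subfield $\E_K$ is what accommodates secure coded storage.

For one user, $K=1$ and $B=U=0$, smaller fields have also been obtained from algebraic curves \cite{MKH} and from irreducible quadratics \cite{GFXW}, at some loss in rate. For instance, \cite[Theorem III.1]{GFXW} gives rate $1-(X+T+2)/N$ for $q\geq N+1$ when $N-X-T-2$ is positive and even. Theorem \ref{thm:main} gives $1-(X+T)/N$ for the same $q$ and $N$.

\section{Conclusion}\label{sec:conclusion}
The achievability theorem of Zhu, Yan and Tang, read with the conventions of Remarks \ref{rem:index} and \ref{rem:byz}, follows from one secret sharing lemma and one substitution. The same argument lowers the field size to $q\geq N$, or $q\geq N+1$ for one-symbol files, and allows files of length $\mathrm{lcm}(K,P)$. We have not addressed whether the two rates are optimal.

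\appendix[Proof of Privacies]
\subsubsection*{User Privacy}
Given $\theta_m$, the polynomials $Q_{m,j}$ are independent and uniform on the sets $\cS_{1,T_m}(\delta_{j,\theta_m})$. By Lemma \ref{lem:share}, their values at any $T_m$ servers are jointly uniform, whatever $\theta_m$ is. This proves \eqref{eq:user}.

\subsubsection*{$X$-Security}
Given $\cW$, the polynomials $\varphi_f$ are independent and uniform on the sets $\cS_{K,X}(W^f)$. By Lemma \ref{lem:share}, their values at any $X$ servers are jointly uniform, whatever $\cW$ is. This proves \eqref{eq:security}.

\subsubsection*{Blind Privacy and Server Privacy}
Condition on $\cW$, $\theta$, $\cZ_{[M]}$ and all the $\varphi_f$. Then $h$ in \eqref{eq:key} is fixed and $\psi$ is still uniform on $\cS_{P,r}(0)$. So $a$ is uniform on
\[
h+\cS_{P,r}(0)=\cS_{P,r}(W^\theta).
\]
This law depends only on $W^\theta$, and therefore $I(\bar A_{[N]};\Sigma_m\mid V_m)=0$. The received answers are a function of $(\bar A_{[N]},A_\cB)$. By the chain rule and \eqref{eq:byz},
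\begin{align*}
&I(A_{[N]\setminus\cU};\Sigma_m\mid V_m)\\
&\quad\leq I(\bar A_{[N]};\Sigma_m\mid V_m)+I(A_\cB;\Sigma_m\mid\bar A_{[N]},V_m)=0.
\end{align*}
This proves \eqref{eq:blind} and completes the proof of Theorem \ref{thm:main}.

\begin{Remark}\label{rem:auto}
The following is not needed for Theorem \ref{thm:main}. Suppose that $B\leq\min\{X,T_1,\ldots,T_M\}$, and that $A_\cB$ is any function of the storage, queries and randomness of the servers in $\cB$ and of independent coins. Adversaries of this kind are studied in \cite{NAU}. Then \eqref{eq:byz} holds in our scheme.

To see this, let $J=(\cY_\cB,(\cQ_\cB^{m'})_{m'\neq m})$. Given $(\Sigma_m,V_m)$, the variable $J$ is uniform by Lemma \ref{lem:share}, and it is independent of $a$ by the preceding proof. So $J$ and the coins are jointly independent of $(\Sigma_m,V_m,\bar A_{[N]})$. The queries $\cQ_\cB^m$ are determined by $V_m$, and by \eqref{eq:answer} the randomness $\widetilde{\cZ}_\cB$ is determined by $(J,V_m,\bar A_{[N]})$. Thus $A_\cB$ is a function of $(J,V_m,\bar A_{[N]})$ and the coins, which gives \eqref{eq:byz}.
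\end{Remark}

\end{document}
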